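\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hess}{\operatorname{Hess}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{A short proof of the higher order\\ convergence rate of the Adam optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

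\begin{abstract}
Near a local minimizer whose Hessian has condition number $\chi$, suitably tuned
gradient descent converges with rate $(\chi-1)/(\chi+1)$, and Polyak's momentum
method converges with rate $(\sqrt\chi-1)/(\sqrt\chi+1)$. In 2025 Dereich,
Jentzen, and Riekert proved that RMSprop attains the first rate and Adam the
second. We give one short proof of all four statements. We eliminate the moment
variables, factor the resulting two-step recursion into two contractions, and
conclude by an induction consisting of two triangle inequalities. No block
matrix, spectral radius lemma, or adapted norm is needed. We also settle the
endpoint $\chi=1$, where the rates for momentum and Adam hold if and only if the
momentum parameter is zero.
\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks are usually trained with variants of \emph{gradient descent}
(GD). The momentum method \cite{Polyak} averages past gradients, \emph{root mean
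square propagation} (RMSprop) \cite{Hinton} rescales each coordinate by means of
an average of past squared gradients, and \emph{adaptive moment estimation}
(Adam) \cite{KingmaBa} does both.

A basic question is how fast these methods approach a local minimizer $\psi$ of
an objective function $\cL\colon\R^d\to\R$ when they start close to it. The
answer is governed by the condition number $\chi$ of the Hessian of $\cL$ at
$\psi$. For GD and momentum it goes back to Polyak \cite[Theorem~9]{Polyak}. For
RMSprop and Adam it is due to Dereich, Jentzen, and Riekert, whose main result
\cite[Theorem~1.2]{DJR} covers all four methods. The purpose of this article is
to give a simpler, self-contained proof of that result.

\subsection{Rate of convergence}

We use the notion of rate from \cite[Definition~1.1]{DJR}. An \emph{optimizer}
on $\R^d$ is a sequence $\Phi$ of functions $\Phi_n\colon(\R^d)^n\to\R^d$,
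$n\in\N$. Its \emph{trajectories} for the objective function $\cL$ and the
learning rate $\gamma>0$ are the sequences $(\Theta_n)_{n\in\N_0}$ in $\R^d$ with
\begin{equation}\label{eq:method}
  \Theta_n=\Theta_{n-1}
  -\gamma\,\Phi_n\bigl(\nabla\cL(\Theta_0),\dots,\nabla\cL(\Theta_{n-1})\bigr),
  \qquad n\in\N .
\end{equation}

\begin{definition}[Rate of convergence]\label{def:rate}
Let $\chi\in[1,\infty)$ and $q\in[0,1)$. An optimizer on $\R^d$ \emph{converges
with $\chi$-rate $q$} if it has the following property. Whenever $\rho\in(q,1)$,
$\cL\in C^2(\R^d,\R)$, $\psi\in\R^d$, and $r>0$ satisfy
\begin{equation}\label{eq:objective}
  \nabla\cL(\psi)=0
  \qquad\text{and}\qquad
  rI\preceq\Hess\cL(\psi)\preceq r\chi I,
\end{equation}
there are $\gamma,\delta>0$ such that every trajectory \eqref{eq:method} with
$\norm{\Theta_0-\psi}<\delta$ satisfies
$\sup_{n\in\N}\rho^{-n}\norm{\Theta_n-\psi}<\infty$.
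\end{definition}

\subsection{Main result: Local rates of GD, momentum, RMSprop, and Adam}

The optimizers in the next theorem are recalled in
Definition~\ref{def:optimizers} below.

\begin{theorem}[cf.\ {\cite[Theorem~1.2]{DJR}}]\label{thm:main}
Let $d\in\N$, $\chi\in[1,\infty)$, $\eps\in(0,\infty)$, $\beta\in(0,1)$, and
$\alpha=\bigl(\frac{\sqrt\chi-1}{\sqrt\chi+1}\bigr)^2$. Then, on $\R^d$,
\begin{enumerate}[label=(\roman*)]
\item\label{it:gd}
  the GD optimizer converges with $\chi$-rate $\frac{\chi-1}{\chi+1}$,
\item\label{it:mom}
  the $\alpha$-momentum optimizer converges with $\chi$-rate
  $\frac{\sqrt\chi-1}{\sqrt\chi+1}$,
\item\label{it:rms}
  the $\beta$-$\eps$-RMSprop optimizer converges with $\chi$-rate
  $\frac{\chi-1}{\chi+1}$, and
\item\label{it:adam}
  the $\alpha$-$\beta$-$\eps$-Adam optimizer converges with $\chi$-rate
  $\frac{\sqrt\chi-1}{\sqrt\chi+1}$.
\end{enumerate}
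\end{theorem}

In \cite{DJR}, items \ref{it:mom} and \ref{it:adam} assert the existence of a
suitable $\alpha\in(0,1)$. For $\chi>1$, which is the case treated by the proof
there, our $\alpha$ lies in $(0,1)$. For $\chi=1$ our $\alpha$ is $0$. This is a
necessary correction of the statement: Proposition~\ref{prop:endpoint} shows that
at $\chi=1$ both items fail for every $\alpha\in(0,1)$.

The proof of Theorem~\ref{thm:main} has two steps. First, for each of the four
optimizers the errors $x_n=\Theta_n-\psi$ satisfy exactly the equation of a heavy
ball with a variable mass,
\[
  P_{n+1}(x_{n+1}-x_n)=\alpha P_n(x_n-x_{n-1})-h\nabla\cL(\Theta_n),
\]
where $h$ is a multiple of $\gamma$ and where $\alpha=0$ for GD and RMSprop. The
matrix $P_n$ is close to the identity if $n$ is large and the trajectory has so
far stayed near $\psi$. Hence the moments need not be estimated along with the
iterates. Second, up to a small error $e_n$, this equation splits into
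\[
  x_n=Vx_{n-1}+y_{n-1},\qquad y_n=Uy_{n-1}+e_n,
\]
where $U$ and $V$ contract the \emph{Euclidean} norm by the claimed rate. The
decay of $x_n$ then follows from the triangle inequality.

\subsection{Literature review}

The proof in \cite{DJR} works with the iterate and its moments. It determines the
spectrum of a $2d\times2d$ block matrix \cite[Lemma~3.2]{DJR}. It then invokes
the existence of a norm in which the operator norm of a given matrix is close to
its spectral radius (\cite[Lemma~2.3]{DJR}, taken from
\cite[Lemma~5.6.10]{HornJohnson}). In such norms it carries out one induction for
RMSprop and another for Adam \cite[Propositions~2.8 and~4.9]{DJR}, each of which
also propagates a bound on the second moment, and it returns to the Euclidean
norm by equivalence of norms. Our proof needs neither of the two lemmas and
treats the four methods at once. Its only tool from linear algebra is that a
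symmetric matrix has an orthonormal eigenbasis.

We keep from \cite{DJR} the insight that Adam is a small perturbation of the
momentum method near $\psi$, and the device of starting an induction after
finitely many steps that are controlled by the initial value. The choice of
parameters and the quadratic polynomial behind it are Polyak's \cite{Polyak}.
Earlier, Bock and Wei{\ss} \cite{BockWeiss} obtained local exponential
convergence of a variant of Adam by a perturbation argument. The article
\cite{DJR} also contains global results for small learning rates, which are not
part of its Theorem~1.2 and are not considered here.

Beretti, Dereich, Do, and Jentzen \cite{BDDJ} recently proved, for $\chi>1$ and
$d\ge2$, a version of Theorem~\ref{thm:main} which allows slightly varying
learning rates, includes matching lower bounds, and covers the MUON optimizer.
The proof of their upper bound for momentum and MUON \cite[Theorem~2.5]{BDDJ}
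again uses \cite[Lemmas~2.3 and~3.2]{DJR}.

Writing momentum as a two-step recursion and factoring a linear difference
equation into first order equations are both classical. For quadratic objective
functions, the coordinates of our $y_n$ appear in Merkulov and Oseledets
\cite[Section~2.2]{MO}, who obtain them from a Schur decomposition and use them to
build a Lyapunov function; see also Hagedorn and Jarre \cite{HagedornJarre} for an
analysis based on the Schur form. Wang, Lin, and Abernethy \cite{WLA} treat
perturbed momentum recursions by induction, using a bound for powers of the block
matrix. That bound requires distinct characteristic roots, whereas the optimal
parameters produce double roots. The argument below does not distinguish between
these cases.

\subsection{Structure of this article}

Section~\ref{sec:proof} contains the complete proof of Theorem~\ref{thm:main}.
Section~\ref{sec:endpoint}, which is not used in that proof, shows that
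$\alpha=0$ is forced when $\chi=1$.

\subsection{Notation}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and we set $0^0=1$. The
symbol $\norm{\cdot}$ stands for the Euclidean norm on $\R^d$ or $\C^d$ and for
the associated operator norm. The identity matrix is $I$. For symmetric matrices,
$A\preceq B$ means that $B-A$ is positive semidefinite.

\section{Analysis of GD, momentum, RMSprop, and Adam}\label{sec:proof}

\subsection{GD, momentum, RMSprop, and Adam optimizers}

The following definition collects \cite[Definitions~2.1, 2.2, 3.1, and~4.1]{DJR}
in one formula.

\begin{definition}[The four optimizers]\label{def:optimizers}
Let $\alpha,\beta\in[0,1)$ and $\eps>0$. For $g=(g_1,\dots,g_n)\in(\R^d)^n$ and
$j\in\{1,\dots,d\}$ put
$v_{n,j}=(1-\beta)\sum_{i=1}^n\beta^{n-i}\abs{g_{i,j}}^2$. The four optimizers are
given by
\begin{equation}\label{eq:form}
  \Phi_n(g)=c\,P_n(g)^{-1}\sum_{i=1}^n\alpha^{n-i}g_i,
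\end{equation}
with the following constants $c$ and diagonal matrices $P_n(g)$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
optimizer & $c$ & $j$-th diagonal entry of $P_n(g)$\\ \hline
GD (with $\alpha=0$) & $1$ & $1$\\
$\alpha$-momentum & $1-\alpha$ & $1$\\
$\beta$-$\eps$-RMSprop (with $\alpha=0$) & $1/\eps$ & $1+\eps^{-1}\sqrt{v_{n,j}}$\\
$\alpha$-$\beta$-$\eps$-Adam & $(1-\alpha)/\eps$ &
  $(1-\alpha^n)\bigl(1+\eps^{-1}\sqrt{v_{n,j}/(1-\beta^n)}\,\bigr)$
\end{tabular}
\end{center}
\end{definition}

Since $v_{n,j}\le(1-\beta^n)\max_{i}\norm{g_i}^2$, the table shows in all four
cases that
\begin{equation}\label{eq:mass}
  \norm{P_n(g)^{-1}}\le(1-\alpha)^{-1}
  \qquad\text{and}\qquad
  \norm{P_n(g)-I}\le\alpha^n+\eps^{-1}\max_{1\le i\le n}\norm{g_i}.
\end{equation}
The rest of this section uses only \eqref{eq:form} and \eqref{eq:mass}.

\subsection{Elimination of the moments}

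In this subsection and the next we fix one of the four optimizers, a learning
rate $\gamma>0$, a function $\cL\in C^2(\R^d,\R)$, and a point $\psi$ with
$\nabla\cL(\psi)=0$. We put $h=c\gamma$ and $H=\Hess\cL(\psi)$. For a trajectory
$(\Theta_n)_{n\in\N_0}$ we write $x_n=\Theta_n-\psi$ and define $e_n$, $n\in\N$, by
\begin{equation}\label{eq:error}
  x_{n+1}=\bigl((1+\alpha)I-hH\bigr)x_n-\alpha x_{n-1}+e_n .
\end{equation}

\begin{lemma}[Error in the two-step recursion]\label{lem:error}
For every $\eta>0$ there are $N\in\N$ and $s>0$ such that, for every trajectory
and every $n\ge N$ with $\max_{0\le k\le n}\norm{x_k}\le s$,
\[
  \norm{e_n}\le\eta\max\{\norm{x_n},\norm{x_{n-1}}\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Abbreviate $P_n=P_n(\nabla\cL(\Theta_0),\dots,\nabla\cL(\Theta_{n-1}))$. By
\eqref{eq:method} and \eqref{eq:form},
\begin{equation}\label{eq:step}
  P_n(x_n-x_{n-1})=-h\sum_{i=1}^n\alpha^{n-i}\nabla\cL(\Theta_{i-1}),
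\end{equation}
and therefore
\begin{equation}\label{eq:ball}
  P_{n+1}(x_{n+1}-x_n)=\alpha P_n(x_n-x_{n-1})-h\nabla\cL(\Theta_n).
\end{equation}
Inserting \eqref{eq:error} gives
\[
  P_{n+1}e_n=\alpha(P_n-P_{n+1})(x_n-x_{n-1})+h(P_{n+1}-I)Hx_n
  +h\bigl(Hx_n-\nabla\cL(\Theta_n)\bigr).
\]
For $N\in\N$ and $s>0$ set
\[
  \tau=\alpha^N+\eps^{-1}\sup_{\norm{x}\le s}\norm{\nabla\cL(\psi+x)},
  \qquad
  \omega=\sup_{0<\norm{x}\le s}\frac{\norm{\nabla\cL(\psi+x)-Hx}}{\norm{x}}.
\]
If $n\ge N$ and $\max_{k\le n}\norm{x_k}\le s$, then by \eqref{eq:mass} both $P_n$
and $P_{n+1}$ are within $\tau$ of $I$, and
\[
  \norm{e_n}\le\frac{4\tau+h\norm{H}\tau+h\omega}{1-\alpha}\,
  \max\{\norm{x_n},\norm{x_{n-1}}\}.
\]
The claim follows because $\tau,\omega\to0$ as $N\to\infty$ and $s\to0$.
\end{proof}

\subsection{Local convergence by factorization}

\begin{prop}[Local exponential convergence]\label{prop:local}
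Let $0\le q<\rho<1$. Assume that for every eigenvalue $\lambda$ of $H$ both
complex roots of
\begin{equation}\label{eq:poly}
  z^2-(1+\alpha-h\lambda)z+\alpha
\end{equation}
have modulus at most $q$. Then there are $C,\delta>0$ such that every trajectory
with $\norm{x_0}<\delta$ satisfies $\norm{x_n}\le C\rho^n\norm{x_0}$ for all
$n\in\N_0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Fix an orthonormal eigenbasis of $H$. Define $U,V\in\C^{d\times d}$ as follows: a
basis vector with eigenvalue $\lambda$ is multiplied by one root of
\eqref{eq:poly} under $U$ and by the other (possibly equal) root under $V$. Then
\[
  \norm{U}\le q,\qquad \norm{V}\le q,\qquad U+V=(1+\alpha)I-hH,\qquad UV=\alpha I .
\]
With $y_n=x_{n+1}-Vx_n$, equation \eqref{eq:error} thus becomes
\begin{equation}\label{eq:split}
  x_n=Vx_{n-1}+y_{n-1},\qquad y_n=Uy_{n-1}+e_n,\qquad n\in\N .
\end{equation}

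Put $t=\rho-q$ and take $N$ and $s$ from Lemma~\ref{lem:error} with $\eta=t^2$. By
\eqref{eq:step}, the bound on $P_n^{-1}$, and $\nabla\cL(\psi+x)=O(\norm{x})$, the
finitely many vectors $x_1,\dots,x_N$ are $O(\norm{x_0})$ as $x_0\to0$. Hence
there are $C,\delta>0$ with $C\delta\le s$ such that, for $\norm{x_0}<\delta$ and
$a=C\norm{x_0}$, the bounds
\begin{equation}\label{eq:claim}
  \norm{x_n}\le a\rho^n
  \qquad\text{and}\qquad
  \norm{y_n}\le t\,a\rho^n
\end{equation}
hold for $0\le n<N$.

Now let $n\ge N$ and assume \eqref{eq:claim} for all smaller indices. The first
equation in \eqref{eq:split} gives
\[
  \norm{x_n}\le(q+t)\,a\rho^{n-1}=a\rho^n .
\]
In particular $\max_{k\le n}\norm{x_k}\le a\le s$, so
$\norm{e_n}\le t^2a\rho^{n-1}$ by Lemma~\ref{lem:error}. The second equation in
\eqref{eq:split} now gives
\[
  \norm{y_n}\le(qt+t^2)\,a\rho^{n-1}=t\,a\rho^n .
\]
By induction, \eqref{eq:claim} holds for all $n\in\N_0$.
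\end{proof}

\subsection{Convergence rates for Polyak's parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cL$, $\psi$, and $r$ satisfy \eqref{eq:objective}, so that every eigenvalue
$\lambda$ of $H$ lies in $[r,r\chi]$. Let $q$ be the claimed rate. By
Proposition~\ref{prop:local}, applied with $\gamma=h/c$, it suffices to find $h>0$
for which the roots of \eqref{eq:poly} have modulus at most $q$.

For items \ref{it:gd} and \ref{it:rms} we have $\alpha=0$ in \eqref{eq:poly}, so
the roots are $0$ and $1-h\lambda$. The choice $h=\frac{2}{r(\chi+1)}$ gives
$\abs{1-h\lambda}\le\frac{\chi-1}{\chi+1}=q$.

For items \ref{it:mom} and \ref{it:adam} we have $\alpha=q^2$ and
$\chi=\bigl(\frac{1+q}{1-q}\bigr)^2$. The choice $h=(1-q)^2/r$ gives
$(1-q)^2\le h\lambda\le(1+q)^2$, that is, $\abs{1+\alpha-h\lambda}\le2q$. The
discriminant of \eqref{eq:poly} is therefore nonpositive. So the roots are complex
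conjugates with product $q^2$, and both have modulus $q$.
\end{proof}

\section{Analysis of the case of condition number one}\label{sec:endpoint}

For $\chi=1$, Theorem~\ref{thm:main} gives the rate $0$ with $\alpha=0$. We show
that no positive $\alpha$ does so.

\begin{prop}[Positive momentum excludes the rate zero]\label{prop:endpoint}
Let $d\in\N$, $\alpha,\beta\in(0,1)$, and $\eps>0$. Then neither the
$\alpha$-momentum optimizer nor the $\alpha$-$\beta$-$\eps$-Adam optimizer on
$\R^d$ converges with $1$-rate $0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:endpoint}]
Choose a smooth $f\colon\R\to\R$ with $\abs{f(u)}\le\abs{u}$ for all $u$, with
$f(u)=u$ for $\abs{u}\le1$, and with $f(u)=0$ for $\abs{u}\ge2$. Then
$\cL(\theta)=\sum_{j=1}^d\int_0^{\theta_j}f(u)\,du$ satisfies
\eqref{eq:objective} with $\psi=0$ and $r=\chi=1$. A trajectory starting at
$(u_0,0,\dots,0)$ has the form $\Theta_n=(u_n,0,\dots,0)$. Let $p_n$ be the first
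diagonal entry of $P_n$, and put $p_0=1$ and $u_{-1}=u_0$. By \eqref{eq:step} and
\eqref{eq:ball}, with $h=c\gamma$,
\begin{equation}\label{eq:scalar}
  p_{n+1}(u_{n+1}-u_n)=\alpha p_n(u_n-u_{n-1})-hf(u_n),\qquad n\in\N_0 .
\end{equation}
By \eqref{eq:mass} we have $1-\alpha\le p_n\le b$ with $b=2+2/\eps$. Put
$\kappa=\alpha(1-\alpha)/(8b)$ and $\rho=\kappa/2\in(0,1)$. Given any
$\gamma,\delta>0$, we find $u_0\in(0,\delta)$ for which $\rho^{-n}\abs{u_n}$ is
unbounded.

Suppose first that $h\le5b$. Then \eqref{eq:scalar} gives
$\alpha(1-\alpha)\abs{u_{n-1}}\le b\abs{u_{n+1}}+7b\abs{u_n}$. So
$M_n=\max\{\abs{u_n},\abs{u_{n-1}}\}$ satisfies $M_{n+1}\ge\kappa M_n$. Hence
$M_n\ge(2\rho)^nu_0$, and every $u_0\in(0,\delta)$ has the required property.

Suppose next that $h>5b$. If $\abs{u_{n-1}}\le\abs{u_n}\le1$, then
\eqref{eq:scalar} gives $b\abs{u_{n+1}-u_n}\ge(h-2b)\abs{u_n}\ge3b\abs{u_n}$. Thus
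\begin{equation}\label{eq:double}
  \abs{u_{n-1}}\le\abs{u_n}\le1
  \quad\Longrightarrow\quad
  \abs{u_{n+1}}\ge2\abs{u_n}.
\end{equation}
Start with any $u_0\in(0,\min\{\delta,1\})$. By \eqref{eq:double} there is
$m\in\N$ with $\abs{u_m}>1$. The number $\max_{0\le k\le m}\abs{u_k}$ depends
continuously on $u_0$ and vanishes for $u_0=0$. After replacing $u_0$ by a smaller
positive number we may therefore assume that it equals $1$. Applying
\eqref{eq:double} for $n=0,\dots,m$ then shows that $\abs{u_m}=1$ and
$\abs{u_{m+1}}\ge2$. In particular $u_{m+1}-u_m$ has the sign of $u_{m+1}$. Since
$f$ vanishes outside $(-2,2)$, equation \eqref{eq:scalar} and induction show that
all later increments have this sign too. Hence $\abs{u_n}\ge2$ for all $n>m$.
\end{proof}

\end{document}
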